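# Non-Stationary Lipschitz Bandits without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension $d$, Lipschitz bandits with $\tilde L$ significant phases have dynamic regret of order $\tilde L^{1/(d+2)}T^{(d+1)/(d+2)}$. We show that the dimension leaves the exponent when each reward function is unimodal in a quantitative sense, measured by a constant $\kappa\ge1$. This covers concave rewards, generalized linear rewards with unknown and changing links, and multi-product logit pricing. On the ball or the cube, our algorithm has dynamic regret $\widetilde{\mathcal O}(\kappa d^{3/2}\sqrt{\tilde LT})$. It needs no information about the changes and takes $\mathrm{poly}(d,\log T)$ time per round. The dependence on $\kappa$, $\tilde L$ and $T$ is optimal up to logarithms. No adversarial regret bound can give this rate: for every $\kappa>1$, even static regret against arbitrary sequences from the class is $\Omega(T^{(d+1)/(d+2)})$.

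## 1 Introduction

A seller who prices several products chooses a point of $\mathbb R^d$ in every round and observes one noisy revenue. Demand changes constantly, although most changes leave some price vector nearly optimal. The seller should pay only for the changes that matter, and should not have to search a $d$-dimensional grid after each of them.

The first requirement is formalized by the *significant shifts* of Suk and Kpotufe [2022], which are counted only once every arm has accumulated substantial regret. Nguyen, Gaucher and Vernade [2025] brought this notion to continuous arms. For Lipschitz rewards on $[0,1]$ they obtained the optimal rate $\tilde L^{1/3}T^{2/3}$ without knowing $\tilde L$, and they outlined an extension to $[0,1]^d$ with rate $\tilde L^{1/(d+2)}T^{(d+1)/(d+2)}$.

That rate fails the second requirement, since it becomes useful only at horizons exponential in $d$. Some assumption on the shape of the rewards is unavoidable. Nguyen et al. leave open the convex and linear cases, as well as computational efficiency. Concavity is itself restrictive, because logistic responses and logit revenues do not have it.

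### 1.1 Outline and contributions

We ask: *can significant shifts be tracked efficiently, at the rate $\mathrm{poly}(d)\sqrt{\tilde LT}$, for concave rewards and beyond?* The answer is yes for $\kappa$-unimodal rewards (Assumption 2), where $\kappa=1$ is concavity. We know of no earlier adaptive bound of this order for general concave rewards. For general $\kappa$-unimodal rewards with $\kappa>1$, we know of no earlier $\mathrm{poly}(d)\sqrt T$ bound even in a stationary environment. Two difficulties arise.

**Averages of unimodal functions have no shape.** Within a phase the reward may change in every round, so the learner effectively faces an average of many functions. Such averages include the hardest Lipschitz instances (Theorem 3). We use the safe arm of the phase to restore structure. After truncation at the value of that arm, all the rewards of the phase increase towards the same point.

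**There is no curvature to use.** Newton methods for convex bandits rely on the sign of a smoothed Hessian, which is indefinite here. We replace that argument by an exact integration-by-parts identity (Lemma 3). It expresses the first-order progress of a Gaussian search through the slope of the reward towards the safe arm alone.

Section 2 gives the setting, Section 3 the algorithm and Section 4 the results. Section 5 explains the proof, and the appendices give it in full.

### 1.2 Related Work

**Tracking significant shifts.** Randomly scheduled replays go back to Auer et al. [2019] and Chen et al. [2019]. Our replay probabilities are those of Wei and Luo [2021], whose reduction needs optimistic base learners and counts all changes of the rewards. Zhang [2026] adapts to an unknown number of switches in adversarial $K$-armed bandits and leaves linear and convex bandits open. As in that work, we separate main rounds from test rounds at random and compare realized rewards. The algorithm of Nguyen et al. is analyzed under smooth drift in arXiv:2612.11488.

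**Convex bandits.** Liu et al. [2025] obtain optimal non-stationary rates for general convex losses when the amount of change is known, with an algorithm that is not polynomial-time. Wang [2023] adapts to unknown variation under smoothness and strong concavity. For static regret the best known bound is $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$, both for stochastic losses [Lattimore and György, 2023; Fokkema et al., 2024] and for adversarial ones [Bakhtiari et al., 2026].

These Gaussian second-order methods are the closest to our base learner, and our extension of rewards outside the arm space adapts that of Fokkema et al. The update also resembles natural evolution strategies [Wierstra et al., 2014]. The relative-entropy potential is standard for Gaussian exponential weights [van der Hoeven et al., 2018].

**Beyond convexity.** Assumption 2 is an all-pairs form of quasar-convexity [Hardt et al., 2018; Hinder et al., 2020], and is close to the tilted convexity of Martínez-Rubio [2022]. Gao et al. [2018] and Pun and Shames [2024] bound the dynamic regret of gradient methods for related classes in terms of path length. Lee and Valiant [2016] optimize star-convex functions by combining the derivatives of a Gaussian smoothing in its mean and in its scale. Our identity is a weighted relative of that idea.

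**Lower bounds from mixtures.** That an adversary can simulate any average of rewards is a known source of hardness [Foster et al., 2022; Suk and Agarwal, 2023; Chen and Rakhlin, 2025]. We combine it with the ridge representation of Barron [1993] and the hidden-bump argument of Kleinberg [2004].

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm and for the number of rounds in an interval, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the unit ball. The vector $\xi$ is standard Gaussian in $\mathbb R^d$. The horizon is $T\ge2$, and $\ell=\lceil\log_2T\rceil+1$. The symbols $\vee$ and $\wedge$ denote maximum and minimum.

## 2 Problem setting

The arm space is a convex body $\mathcal X\subseteq\mathbb B$ with $0$ in its interior. Let $\|x\|_{\mathcal X}=\inf\{s>0:x\in s\mathcal X\}$ be its gauge, and set
$$p(x)=1\vee\|x\|_{\mathcal X},\qquad \omega=\sqrt d\vee\mathbb E\|\xi\|_{\mathcal X}.$$
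For the ball, $\omega=\sqrt d$. For the cube $d^{-1/2}[-1,1]^d$, which is the arm space of Nguyen et al. after rescaling, $\omega\le\sqrt{2d\log(2d)}$. In general, $\omega\le\sqrt d/r$ when $r\mathbb B\subseteq\mathcal X$.

Mean rewards $\mu_1,\dots,\mu_T$ are fixed before play begins. In round $t$ the learner plays $x_t$ and observes $Y_t\in[0,1]$. Given the past, $Y_t$ has mean $\mu_t(x_t)$ and a law that depends only on $(t,x_t)$. With $\delta_t(x)=\max\mu_t-\mu_t(x)$, the dynamic regret of a policy $\pi$ is
$$R(\pi,T)=\sum_{t=1}^T\delta_t(x_t).$$

**Assumption 1 (Lipschitz mean rewards).** Each $\mu_t:\mathcal X\to[0,1]$ is $1$-Lipschitz.

**Assumption 2 ($\kappa$-unimodal mean rewards).** For a known $\kappa\ge1$, whenever $\mu_t(y)\ge\mu_t(x)$,
$$\mu_t\big(x+\lambda(y-x)\big)\ \ge\ \mu_t(x)+\frac\lambda\kappa\big(\mu_t(y)-\mu_t(x)\big)\qquad\text{for all }\lambda\in[0,1].\tag{1}$$

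### 2.1 Significant regret and significant shifts

Fix a tolerance $\rho\ge1$, for instance $1$ or $1\vee\log T$.

**Definition 1 (Safe arm).** An arm $x$ has significant regret on an interval $J$ if $\sum_{t\in J}\delta_t(x)>\rho\sqrt{d|J|}$. It is *safe* on an interval if it has significant regret on no subinterval.

**Definition 2 (Significant phases).** Let $\tau_1=1$, and let $\tau_{i+1}$ be the first $t>\tau_i$ such that no arm is safe on $[\tau_i,t]$, or $T+1$ if there is none. The phases are $P_i=[\tau_i,\tau_{i+1})$. Their lengths are $n_i$ and their number is $\tilde L$.

These are the definitions of Suk and Kpotufe and of Nguyen et al., with a threshold of order $\sqrt{|J|}$ to match the target rate. The resulting count can exceed the one for the Lipschitz threshold $|J|^{(d+1)/(d+2)}$. Both are at most one plus the number of changes of the best arm.

### 2.2 Comparison with other shape constraints

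Assumption 2 is invariant under affine changes of the arm and increasing affine changes of the reward. It holds in the following cases, in which every ingredient may be unknown and may change in every round.

**Monotone links.** Let $\mu=\varphi\circ g$, with $g$ concave and $0<c\le\varphi'\le\kappa c$. The left side of (1) exceeds $\mu(x)$ by at least $c\lambda(g(y)-g(x))$, which gives (1). This includes generalized linear rewards, and log-concave rewards with values in $[1/\kappa,1]$.

**Ratios.** Let $\mu=N/D$, with $N\ge0$ concave and $D$ convex with values in $[1,\kappa]$. Then (1) follows from
$$\mu\big(x+\lambda(y-x)\big)\ge\mu(x)+\frac{\lambda D(y)}{(1-\lambda)D(x)+\lambda D(y)}\big(\mu(y)-\mu(x)\big).$$
An example is logit revenue for $d$ products with bounded nonnegative prices. In the coordinates $x_i=e^{-\text{price}_i}$ it equals $\sum_iw_ix_i\log(1/x_i)\big/\big(1+\sum_iw_ix_i\big)$, and the preference weights $w_i\ge0$ may vary freely subject to $\sum_iw_i\le\kappa-1$.

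We also use a weaker notion. A function is **centred at $u$** if $u$ maximizes it and (1) holds with $y=u$ for every $x$. This is quasar-concavity, and it is star-concavity when $\kappa=1$.

## 3 Algorithm MSGS: Multi-Scale Gaussian Search

MSGS has two layers. A base learner handles one phase, and replays of that learner at all time scales detect when the phase has ended.

**Gaussian search.** The base learner keeps a Gaussian $\mathcal N(m,AA^\top)$ that represents the location of the safe arm. It samples from a shrunken copy of this Gaussian. Set
$$c_0=50,\qquad \sigma=\frac1{c_0^2\,\omega\,\ell^{3/2}},\qquad H=4c_0^4\,\rho\,\kappa\,d\,\omega\,\ell^{7/2},\qquad\theta=32H\ell^2 .$$

> **Algorithm 1: GS$(n)$.** Set $\eta=\sigma/(\rho\sqrt n)$, $m=0$ and $A=I$. Repeat:
>
> 1. Draw $\xi$, set $X=m+\sigma A\xi$, and propose the arm $x=X/p(X)$.
> 2. On receiving its reward $Y$, set $Z=\dfrac{1+Y}{2p(X)}\,\mathbb 1\{|\xi|^2\le1/(2\eta)\}$ and
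> $$a=\big(\sigma^{-1}-\sigma(|\xi|^2-d-1)\big)\xi,\qquad B=\xi\xi^\top-I .$$
> 3. Set $A^+=A(I-\eta ZB)^{-1}$ and $m^+=m+\eta ZA^+a$.
> 4. Let the new $m$ minimize $|(A^+)^{-1}(y-m^+)|$ over $y\in\mathcal X$. Let the new $A$ be $A^+$ with its singular values capped at $3$.

The indicator ensures that $\eta ZB$ has operator norm at most $1/2$, so $A$ remains invertible.

**Proposition 1 (Regret around a common centre).** Let $T\ge\omega$ and $s\le n\le T$. Let $\mu_t$ and $\tilde\mu_t$, for $t\le s$, satisfy Assumption 1. Suppose that all the $\tilde\mu_t$ are centred at the same point $u$, and that $\sum_{t\le s}\|\mu_t-\tilde\mu_t\|_\infty\le\rho\sqrt{dn}$. Then, with probability at least $1-1/(4\ell)$, GS$(n)$ run on $\mu_1,\dots,\mu_s$ satisfies
$$\sum_{t\le s}\delta_t(x_t)\le H\sqrt n .$$

A safe arm supplies the common centre.

**Lemma 1 (Truncation).** Under Assumptions 1 and 2, for every arm $u$, the function $\tilde\mu_t=\mu_t\wedge\mu_t(u)$ satisfies Assumption 1, is centred at $u$, and has $\|\mu_t-\tilde\mu_t\|_\infty=\delta_t(u)$.

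*Proof.* Only centring needs an argument. If $\mu_t(x)\le\mu_t(u)$, apply (1) and note that its right side is at most $\mu_t(u)$. Otherwise, (1) with the two points exchanged shows that $\tilde\mu_t=\mu_t(u)$ on the whole segment $[x,u]$. ∎

**Episodes and blocks.** An episode consists of blocks $j=0,1,2,\dots$ of planned length $2^j$. Block $j$ starts a fresh *main* copy of GS$(2^j)$. For $k<j$, the block splits into $2^{j-k}$ consecutive intervals of length $2^k$, called the *dyadic intervals of scale $k$*. Since $2^j\le T$, we always have $j<\ell$.

**Replays.** At the start of each dyadic interval $J$ of scale $k$, a fresh copy of GS$(2^k)$ is launched, independently, with probability $q_k=2^{(k-j)/2}$. This replay has a score, initially zero, and lives at most until $J$ ends.

> **Algorithm 2: round $t$ of block $j$.**
>
> 1. Draw a label $K_t$ uniformly from $\{0,\dots,\ell-1\}$.
> 2. If $K_t=j$, play the main copy's proposal and give it the reward. If a replay of scale $K_t$ is alive, do the same for that replay. Otherwise, play the main copy's proposal and discard the reward.
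> 3. For each living replay, of scale $k$, add $Y_t\big(\mathbb 1\{K_t=k\}-\mathbb 1\{K_t=j\}\big)$ to its score.
> 4. If that score is at most $-\theta2^{k/2}$, stop the replay. If it is at least $\theta2^{k/2}$, end the episode and start a new one.

A copy keeps its proposal until it is given a reward.

**Computation.** Each round requires at most one step of Algorithm 1 and $\mathcal O(\ell)$ bookkeeping. A step consists of $d\times d$ matrix operations and one convex quadratic minimization over $\mathcal X$. The algorithm stores $\mathcal O(d^2\ell)$ real numbers.

## 4 Main results

We begin with the rate to aim for.

**Theorem 1 (Lower bound on the dynamic regret).** Let $\mathcal X=\mathbb B$, $\kappa\ge10$ and $T/L\ge\kappa^6$. For every policy $\pi$, some environment satisfying Assumptions 1 and 2, with $\tilde L\le L$, has
$$\mathbb E[R(\pi,T)]\ge\frac{\kappa\sqrt{LT}}{60}.$$

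For $\kappa<10$, the classical $\Omega(\sqrt{LT})$ bound for linear rewards applies. MSGS attains this order.

**Theorem 2 (Adaptive upper bound).** There is a numerical constant $C$ such that, under Assumptions 1 and 2,
$$\mathbb E[R(\pi_{\rm MSGS},T)]\le C\,\rho\,\kappa\,d\,\omega\,\log^8(T)\sum_{i=1}^{\tilde L}\sqrt{n_i}.$$
In particular, on the ball or the cube, with $\rho$ polylogarithmic in $T$,
$$\mathbb E[R(\pi_{\rm MSGS},T)]\le\widetilde{\mathcal O}\big(\kappa\,d^{3/2}\sqrt{\tilde LT}\big).$$

The power of $d$ equals the best one known for a single fixed concave function.

**Remark 1 (Quasar-concave rewards).** Assumption 2 enters only through Lemma 1. The same bound therefore holds for any partition into intervals, of lengths $n_i$, on each of which all rewards are centred at one point. In particular, stationary Lipschitz quasar-concave bandits on the ball have regret $\widetilde{\mathcal O}(\kappa d^{3/2}\sqrt T)$.

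**Corollary 1 (Total variation).** Let $V_T=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty$. Under Assumptions 1 and 2, MSGS with $\rho=1$ has expected regret $\widetilde{\mathcal O}\big(\kappa d\omega(\sqrt T+V_T^{1/3}T^{2/3})\big)$.

These powers of $V_T$ and $T$ are already necessary for linear rewards on a segment, by the two-armed lower bound of Besbes et al. [2014].

The last theorem shows that neither the safe arm nor the all-pairs form of (1) can be dropped.

**Theorem 3 (Both ingredients are needed).** Let $\mathcal X=\mathbb B$. There is $c_d>0$ such that the following hold for every policy $\pi$ and every $T$.

(a) For each $\kappa>1$, some environment satisfying Assumptions 1 and 2 has static regret
$$\max_x\sum_t\mu_t(x)-\mathbb E\sum_t\mu_t(x_t)\ \ge\ c_d\,\frac{\kappa-1}{\kappa+1}\,T^{\frac{d+1}{d+2}}.$$

(b) For $d\ge2$, some sequence of star-concave rewards satisfying Assumption 1, with one arm optimal in every round, has $\mathbb E[R(\pi,T)]\ge c_d\,T^{d/(d+1)}$.

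By (a), any departure from concavity brings back the full Lipschitz exponent in the adversarial model, whereas under significant shifts it costs only a factor $\kappa$. By (b) and Remark 1, the stationary minimax rate of a class need not be attainable even when no significant shift occurs.

## 5 Proof intuition of Theorem 2

### 5.1 Measuring progress towards the safe arm

Let $v=A^{-1}(u-m)$ be the safe arm in the learner's coordinates. Let $h$ be the extension of the reward to $\mathbb R^d$ that $Z$ estimates. To first order, one step raises the log-density of $\mathcal N(m,AA^\top)$ at $u$ by $\eta ZS$, where
$$S=\langle a,v\rangle+\operatorname{tr}\big(B(vv^\top-I)\big).$$
The vector $a$ is chosen so that, for every Lipschitz $h$,
$$\mathbb E[h(X)S]=\mathbb E\Big[\big(1+\sigma\langle\xi,v\rangle\big)\,\langle\nabla h(X),u-X\rangle\Big].\tag{2}$$
For a centred reward, the second factor is nonnegative and is at least a multiple of the regret divided by $\kappa$. The first factor is close to $1$ as long as $\sigma|v|$ is small.

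The weight $1+\sigma\langle\xi,v\rangle$ is forced by normalization. A first-order change of a log-density must average to zero over $v\sim\mathcal N(0,I)$. The displacement $u-X=A(v-\sigma\xi)$ does not average to zero, but after multiplication by this weight it does.

### 5.2 Regret within a block without significant shift

The log-density at $u$ can rise by only $\widetilde{\mathcal O}(d)$ in total. Second-order terms cost $\mathcal O(d\eta^2/\sigma^2)$ per step. The same potential keeps $|v|=\widetilde{\mathcal O}(\sqrt d)$, which permits $\sigma\approx d^{-1/2}$ on the ball. The regret is then about $\kappa d/\eta\approx\kappa d^{3/2}\sqrt n$.

### 5.3 Detecting significant shifts

Suppose the main copy loses much more than $\theta\sqrt{|J|}$ on a dyadic interval $J$ inside a phase. A replay on $J$ is then likely to end the episode. About $1/q_k$ such intervals pass before one is replayed, and $2^{k/2}/q_k=2^{j/2}$. Undetected changes therefore cost no more, up to logarithms, than the block itself. Without a shift there are too few such intervals for a replay to be likely to hit one.

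## 6 Conclusion

Under quantitative unimodality, significant shifts can be tracked efficiently at a square-root rate that is polynomial in the dimension, although the adversarial problem for the same class has the full Lipschitz exponent. The optimal power of $d$ remains open, as it does for stationary concave rewards. We have not optimized constants or logarithms. The base learner does not use $\kappa$ but the restart test does, and we do not know whether this can be avoided.

## References

- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory, 1993.
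- O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.
- F. Chen, A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.
- Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal and parameter-free. COLT, 2019.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
- X. Gao, X. Li, S. Zhang. Online learning with non-convex losses and non-stationary regret. AISTATS, 2018.
- M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR, 2018.
- O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.
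- D. van der Hoeven, T. van Erven, W. Kotłowski. The many faces of exponential weights in online learning. COLT, 2018.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NeurIPS, 2004.
- T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- J. Lee, P. Valiant. Optimizing star-convex functions. FOCS, 2016.
- X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980, 2025.
- D. Martínez-Rubio. Global Riemannian acceleration in hyperbolic and spherical spaces. ALT, 2022.
- N. Nguyen, S. Gaucher, C. Vernade. Non-stationary Lipschitz bandits. NeurIPS, 2025. arXiv:2505.18871.
- Y.-M. Pun, I. Shames. Online non-stationary stochastic quasar-convex optimization. Preprint, 2024.
- J. Suk, A. Agarwal. When can we track significant preference shifts in dueling bandits? NeurIPS, 2023.
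- J. Suk, S. Kpotufe. Tracking most significant arm switches in bandits. COLT, 2022.
- Y. Wang. On adaptivity in nonstationary stochastic optimization with bandit feedback. Operations Research, 2023.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.
- D. Wierstra, T. Schaul, T. Glasmachers, Y. Sun, J. Peters, J. Schmidhuber. Natural evolution strategies. JMLR, 2014.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
- Adaptive continuum-armed bandits under Hölder gap drift. arXiv:2612.11488, 2026.

## Appendix

## A Proof of Proposition 1

If $n<d$, the regret is at most $n\le H\sqrt n$. We therefore assume $n\ge d$. Recall that $\sqrt d\le\omega\le T\le2^\ell$.

### A.1 Extending the rewards

**Lemma 2.** Let $\mu$ satisfy Assumption 1, and define its extension to $\mathbb R^d$ by
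$$h(x)=\frac{1+\mu(x/p(x))}{2p(x)} .$$
Then $h$ takes values in $[0,1]$ and is $5\omega$-Lipschitz. If $\mu$ is centred at $u$, then wherever $h$ is differentiable,
$$\langle\nabla h(x),u-x\rangle\ge\frac{\mu(u)-\mu(x/p(x))}{2\kappa\,p(x)^2}.$$

*Proof.* We have $\|x\|_{\mathcal X}=\max_{y\in\mathcal X^\circ}\langle x,y\rangle$, where $\mathcal X^\circ\ni0$ is the polar body. Each $y\in\mathcal X^\circ$ satisfies $\omega\ge\mathbb E\langle\xi,y\rangle_+=|y|/\sqrt{2\pi}$. Hence the gauge, $p$ and $1/p$ are $3\omega$-Lipschitz. The identity
$$\frac x{p(x)}-\frac{x'}{p(x')}=\frac{x-x'}{p(x)}+\frac{x'}{p(x')}\cdot\frac{p(x')-p(x)}{p(x)}$$
shows that $x\mapsto x/p(x)$ is $4\omega$-Lipschitz. So $h$ is a product of two $[0,1]$-valued functions with Lipschitz constants $2\omega$ and $3\omega$.

Next we claim that
$$h(sy)\ge\frac{1+\mu(y)}{2s}\qquad\text{for all }y\in\mathcal X,\ s\ge1.\tag{3}$$
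Let $\beta=p(sy)/s\le1$ and $y'=sy/p(sy)\in\mathcal X$, so that $y=\beta y'$. Then $|y-y'|\le1-\beta$, and therefore
$$1+\mu(y')\ge1+\mu(y)-(1-\beta)\ge\beta(1+\mu(y)).$$
Dividing by $2p(sy)$ gives (3).

Now write $p=p(x)$ and $z=x/p$. We have $x+\lambda(u-x)=sy$, where $s=(1-\lambda)p+\lambda\in[1,p]$ and $y=z+(\lambda/s)(u-z)$. By (3) and centring,
$$h\big(x+\lambda(u-x)\big)\ge\frac{1+\mu(z)+\frac{\lambda}{\kappa s}(\mu(u)-\mu(z))}{2s}\ge h(x)+\lambda\,\frac{\mu(u)-\mu(z)}{2\kappa p^2}.$$
Let $\lambda\downarrow0$. ∎

### A.2 The integration-by-parts identity

**Lemma 3.** Identity (2) holds for every Lipschitz $h:\mathbb R^d\to\mathbb R$, all $m,u\in\mathbb R^d$, and every invertible $A$.

*Proof.* Set
$$F(\xi)=h(m+\sigma A\xi),\qquad w=1+\sigma\langle\xi,v\rangle,\qquad V(\xi)=\sigma^{-1}w\,(v-\sigma\xi).$$
Since $\nabla F=\sigma A^\top\nabla h(X)$ almost everywhere and $u-X=A(v-\sigma\xi)$, the right side of (2) is $\mathbb E\langle\nabla F,V\rangle$. By Gaussian integration by parts, this equals $\mathbb E[F\,(\langle\xi,V\rangle-\operatorname{div}V)]$. We compute
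$$\langle\xi,V\rangle=w\big(\sigma^{-1}\langle\xi,v\rangle-|\xi|^2\big),\qquad\operatorname{div}V=|v|^2-\sigma\langle\xi,v\rangle-dw .$$
Their difference is
$$\big(\sigma^{-1}-\sigma(|\xi|^2-d-1)\big)\langle\xi,v\rangle+\big(\langle\xi,v\rangle^2-|v|^2\big)-\big(|\xi|^2-d\big)=S.\qquad∎$$

### A.3 One step of the potential

Let $W=T^{-2}A^{-1}$, and let $M=[\,v\ \ W\,]$ be the $d\times(d+1)$ matrix with first column $v$. Define
$$\Phi=\tfrac12\|M\|_F^2-\log|\det W|,\qquad\Gamma=c_0\ell\sqrt d .$$
Up to an additive constant, $\Phi$ is the relative entropy of $\mathcal N(u,T^{-4}I)$ with respect to $\mathcal N(m,AA^\top)$. Applying $\log s\le s^2/4$ to the singular values of $W$ gives
$$\Phi\ge\tfrac14\|M\|_F^2.\tag{4}$$
Note also that $\sigma\Gamma\le1/(c_0\sqrt\ell)$.

**Lemma 4.** Let $\varepsilon_t=\|\mu_t-\tilde\mu_t\|_\infty$. If $\|M\|_F\le\Gamma$ before step $t$, then, conditionally on the past,
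$$\mathbb E\Big[\Phi_{t+1}-\Phi_t+\frac{\eta}{16\kappa}\delta_t(x_t)\Big]\le b_t:=\frac{2\eta\Gamma}\sigma\varepsilon_t+\frac{2\eta}T+\frac{2d\eta^2}{\sigma^2}.$$

*Proof.* All expectations are conditional on the past.

**Line 4 does not increase $\Phi$.** Since $u\in\mathcal X$, projecting $m^+$ does not increase $|v|$. If $A$ has singular values $s_i$ and left singular vectors $e_i$, then
$$\Phi=\sum_i\Big(\frac{\langle e_i,u-m\rangle^2+T^{-4}}{2s_i^2}+\log(T^2s_i)\Big).$$
After the projection, $|u-m|\le2$. Each summand is then increasing for $s_i\ge3$, so capping does not increase it.

**Expansion of line 3.** This line replaces $M$ by $M-\eta Z\,(BM+[\,a\ \ 0\,])$, and in particular $W$ by $(I-\eta ZB)W$. Using $-\log(1-y)\le y+y^2$ for $|y|\le1/2$, we get
$$\Phi_{t+1}-\Phi_t\le-\eta Z\bar S+\eta^2\big(\|BM\|_F^2+|a|^2+\|B\|_F^2\big),\tag{5}$$
where
$$\bar S=\langle a,v\rangle+\operatorname{tr}\big(B(MM^\top-I)\big)=S+\operatorname{tr}(W^\top BW).$$

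**Moments.** We have $\mathbb EB^2=(d+1)I$, and $\mathbb E[\operatorname{tr}(BN)^2]=2\|N\|_F^2$ for symmetric $N$. Size-biasing a $\chi^2_d$ variable gives a $\chi^2_{d+2}$ variable, so
$$\mathbb E|a|^2=d\big(\sigma^{-2}-2+\sigma^2(2d+5)\big)\le d/\sigma^2 .$$
The bracket in (5) thus has expectation at most $(d+1)(\Gamma^2+d)+d/\sigma^2\le2d/\sigma^2$.

By rotational invariance, $\mathbb E\langle a,v\rangle^2\le\Gamma^2/\sigma^2$. Both $vv^\top-I$ and $MM^\top-I$ have squared Frobenius norm at most $\Gamma^4+d\le2\Gamma^4$. Consequently
$$\|S\|_{L^2},\ \|\bar S\|_{L^2}\le\Gamma/\sigma+2\Gamma^2\le2\Gamma/\sigma.\tag{6}$$

**An unlikely event.** Let $w=1+\sigma\langle\xi,v\rangle$. Let $\mathcal U$ be the event that $|\xi|^2>1/(2\eta)$, or $w<1/2$, or $p(X)>2$. We bound the three cases separately.

- Since $n\ge d$, we have $1/(2\eta)\ge c_0^2d\ell/2$. The first case has probability at most $2^{d/2}e^{-c_0^2d\ell/8}$.
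- The second has probability at most $e^{-1/(8\sigma^2\Gamma^2)}\le e^{-c_0^2\ell/8}$.
- The third requires $\|A\xi\|_{\mathcal X}>1/\sigma$. As $AA^\top\preceq9I$, the vector $3\xi$ has the law of $A\xi$ plus an independent centred Gaussian. Jensen's inequality gives $\mathbb E\|A\xi\|_{\mathcal X}\le3\omega$. The map $\xi\mapsto\|A\xi\|_{\mathcal X}$ is $9\omega$-Lipschitz, so Gaussian concentration bounds the probability by $e^{-(c_0^2\ell^{3/2}-3)^2/162}$.

Hence $\zeta:=\mathbb P(\mathcal U)\le3e^{-c_0\ell}$. Since $\Gamma/\sigma\le c_0^3\ell^{5/2}T^2$, it follows that
$$\zeta\le(\Gamma/\sigma)\sqrt\zeta\le1/(4T).\tag{7}$$

**The first-order term.** Let $h$ and $\tilde h$ extend $\mu_t$ and $\tilde\mu_t$ as in Lemma 2. We have $\mathbb E[Z\mid\xi]=h(X)$ outside $\mathcal U$. By Cauchy–Schwarz, (6) and (7),
$$\mathbb E[Z\bar S]\ge\mathbb E[h(X)\bar S]-1/(2T).$$

Integration by parts gives $\mathbb E[h(X)B]=\sigma A^\top\mathbb E[\nabla h(X)\xi^\top]$. Since $W^\top A^\top=T^{-2}I$,
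$$\big|\mathbb E[h(X)(\bar S-S)]\big|=\sigma T^{-2}\big|\mathbb E[\xi^\top W\nabla h(X)]\big|\le5\omega\sigma\Gamma T^{-2}\le1/T .$$

Because $\|h-\tilde h\|_\infty\le\varepsilon_t/2$, (6) also gives
$$\mathbb E[h(X)S]\ge\mathbb E[\tilde h(X)S]-\varepsilon_t\Gamma/\sigma.$$

By Lemma 3, $\mathbb E[\tilde h(X)S]=\mathbb E[wD]$, where $D=\langle\nabla\tilde h(X),u-X\rangle$. Outside $\mathcal U$, Lemma 2 yields
$$wD\ge\frac{\tilde\mu_t(u)-\tilde\mu_t(x_t)}{16\kappa}\ge\frac{\delta_t(x_t)-2\varepsilon_t}{16\kappa}.$$
Almost surely $|D|\le5\omega(2+3\sigma|\xi|)$. Therefore $\|wD\|_{L^2}\le\|w\|_{L^4}\|D\|_{L^4}\le30\omega\le\Gamma/\sigma$. Using (7) to control the contribution of $\mathcal U$,
$$\mathbb E[wD]\ge\frac{\mathbb E\,\delta_t(x_t)}{16\kappa}-\frac{\varepsilon_t}8-\frac1{2T}.$$

Combining these four estimates,
$$\mathbb E[Z\bar S]\ge\frac{\mathbb E\,\delta_t(x_t)}{16\kappa}-\frac{2\Gamma}\sigma\varepsilon_t-\frac2T .$$
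Substituting into (5) proves the lemma. ∎

### A.4 Conclusion of the proof

For $1\le t\le s+1$, let
$$U_t=\Phi_t+\frac\eta{16\kappa}\sum_{i<t}\delta_i(x_i)+\sum_{i=t}^sb_i ,$$
and stop this process when it first exceeds $\Gamma^2/4$. Before that time, (4) gives $\|M\|_F\le\Gamma$. By Lemma 4, the stopped process is a nonnegative supermartingale.

We have $\Phi_1\le1+2d\log T$ and $\sum_ib_i\le2\Gamma\sqrt d+2+2d$, so $U_1\le3c_0d\ell$. By Markov's inequality, the process exceeds $\Gamma^2/4$ with probability at most $12/(c_0\ell)\le1/(4\ell)$. Otherwise,
$$\sum_{t\le s}\delta_t(x_t)\le\frac{4\kappa\Gamma^2}\eta=H\sqrt n.\qquad∎$$

## B Proof of the upper bound of MSGS (Theorem 2)

The theorem is trivial if $T<\omega$, so assume $T\ge\omega$. Lemma 1 and Proposition 1 give the only property of GS that we use:

> **(G)** Run GS$(n)$ on a fixed subset of an interval of length at most $n$ that lies inside one phase. Its regret is at most $H\sqrt n$ with probability at least $1-1/(4\ell)$.

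### B.1 Concentration of the scores

Fix a block $j\ge1$ and condition on the history at its start. Intervals are truncated at $T$.

We generate the randomness of the block in advance. Draw labels for all planned rounds, and run the main copy on all rounds labelled $j$. For every dyadic interval $J$ of scale $k$, launched or not, run a copy of GS$(2^k)$ on all rounds of $J$ labelled $k$. Draw the launch coins independently. The actual algorithm follows initial portions of these runs.

Let $\mathcal G$ be generated by the labels and the main run. Given $\mathcal G$, the other runs and the coins are mutually independent.

Let $z_t$ be the main copy's proposal in round $t$. Write $x'_t$ and $Y'_t$ for the arm and reward of the run that uses round $t$. For an interval $I$, define
$$r(I)=\sum_{t\in I}\delta_t(z_t),\qquad e_k(I)=\sum_{t\in I}\mathbb 1\{K_t=k\}\,\delta_t(x'_t),$$
and
$$\begin{aligned}N_1(I,k)&=\sum_{t\in I}\Big(\mathbb 1\{K_t=k\}\max\mu_t-\mathbb 1\{K_t=j\}Y'_t-\delta_t(z_t)/\ell\Big),\\ N_2(I,k)&=\sum_{t\in I}\mathbb 1\{K_t=k\}\big(Y'_t-\mu_t(x'_t)\big),\\ N_3(I)&=\sum_{t\in I}\big(\mathbb 1\{K_t=j\}-1/\ell\big)\delta_t(z_t).\end{aligned}$$
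Since $z_t$ is chosen before $K_t$, the last three are sums of martingale differences bounded by $2$. For $N_2$ this remains true given $\mathcal G$.

Let $\mathcal E_1\in\mathcal G$ be the event that $|N_1|,|N_3|\le H\sqrt{|I|}$ for all $I$ and all $k<j$. Let $\mathcal E_2$ be the same event for $N_2$. As $H\ge8\ell$, Azuma's inequality and a union bound give
$$\mathbb P(\mathcal E_1^c)\le\frac1{16\ell T},\qquad\mathbb P(\mathcal E_2^c\mid\mathcal G)\le\frac1{16\ell T}.$$

Let $J$ have scale $k$ and let $I$ be a prefix of $J$. The score of the run on $J$ after $I$ is $G(I)=r(I)/\ell-e_k(I)+N_1+N_2$. Hence, on $\mathcal E_1\cap\mathcal E_2$,
$$\big|G(I)-r(I)/\ell+e_k(I)\big|\le2H\sqrt{|J|}.\tag{8}$$

### B.2 Regret within one block

**Lemma 5.** Let $\mathcal B$ be the set of rounds actually played in block $j$. Given the history at its start,
$$\mathbb E\sum_{t\in\mathcal B}\delta_t(x_t)\le28\,\ell\theta\ \mathbb E\sum_i\sqrt{|\mathcal B\cap P_i|}+14\,\ell^2\theta\,2^{j/2}.$$

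*Proof.* The case $j=0$ is trivial. Call a dyadic interval $J$ *heavy* if it lies entirely inside one phase and $r(J)\ge2\ell\theta\sqrt{|J|}$. This property is $\mathcal G$-measurable.

**Few heavy intervals are played.** Condition on $\mathcal G$ and suppose that $\mathcal E_1$ holds. Let $J$ be heavy, of scale $k$. By (G), with probability at least $1/2$, both $\mathcal E_2$ and $e_k(J)\le H\sqrt{|J|}$ hold. In that case (8) shows that the score never falls below $-3H\sqrt{|J|}$ and finishes above $\theta\sqrt{|J|}$.

So each heavy interval of scale $k$ is launched and reaches the upper threshold before the lower one with probability at least $q_k/2$. These events are independent given $\mathcal G$, and the block ends at the latest during the first interval for which one occurs. On average, $\mathcal B$ therefore contains at most $2/q_k$ heavy intervals of scale $k$. It follows that
$$\mathbb E\Big[\mathbb 1_{\mathcal E_1}\sum_{J\subseteq\mathcal B\text{ heavy}}\sqrt{|J|}\Big]\le\sum_{k<j}\frac{2\cdot2^{k/2}}{q_k}\le2\ell\,2^{j/2}.\tag{9}$$

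**Regret of the main proposals.** Partition each $\mathcal B\cap P_i$ into maximal dyadic intervals. There are at most two of each scale, so the square roots of their lengths sum to at most $7\sqrt{|\mathcal B\cap P_i|}$.

Halve heavy intervals repeatedly until none remains. This terminates because a single round is never heavy. Each final interval is either an initial one or half of a heavy one, so
$$r(\mathcal B)\le2\ell\theta\Big(7\sum_i\sqrt{|\mathcal B\cap P_i|}+\sqrt2\sum_{J\subseteq\mathcal B\text{ heavy}}\sqrt{|J|}\Big).\tag{10}$$

**Regret of the replays.** The score of a replay launched on $J$ is at least $-\theta\sqrt{|J|}-1$ throughout its life. On $\mathcal E_1\cap\mathcal E_2$, (8) bounds its regret by $r(J\cap\mathcal B)/\ell+2\theta\sqrt{|J|}$. This holds even if $J$ contains a shift.

Summed over all replays, the first terms give at most $r(\mathcal B)$. The second terms have total expectation
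$$\sum_{k<j}2^{j-k}q_k\,2\theta\,2^{k/2}\le2\ell\theta\,2^{j/2}.$$

Every round plays either $z_t$ or the arm of a replay. The complement of $\mathcal E_1\cap\mathcal E_2$ contributes at most $1$. The expected regret is thus at most $2\,\mathbb E[\mathbb 1_{\mathcal E_1}r(\mathcal B)]+2\ell\theta2^{j/2}+1$, and (9) and (10) finish the proof. ∎

### B.3 Relating episodes and significant shifts

**Lemma 6.** The expected number of episodes that meet a given phase $P$ is at most $3$.

*Proof.* Block $0$ has no replays and cannot end an episode. Consider a block $j\ge1$ that starts in $P$, and let $I_0$ be the set of its planned rounds that lie in $P$.

Apply (G) to the main copy, conditionally on the labels. With probability at least $1-1/(4\ell)$, its regret on the rounds of $I_0$ labelled $j$ is at most $H2^{j/2}$. If $\mathcal E_1$ also holds, the bound on $N_3$ gives $r(I_0)/\ell\le2H2^{j/2}$.

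On $\mathcal E_1\cap\mathcal E_2$, (8) and $e_k\ge0$ show that a replay on $J$, of scale $k$, can end the episode during $I_0$ only if $r(J\cap I_0)/\ell\ge\theta2^{k/2}/2$. The intervals with this property are determined by $\mathcal G$. Under the preceding bound on $r(I_0)$, at most $4H/(\theta q_k)$ of them have scale $k$. The probability that any of them is launched is at most $4H\ell/\theta=1/(8\ell)$.

The block therefore ends the episode during $P$ with probability at most
$$\frac1{4\ell}+\frac1{8\ell}+\frac1{8\ell T}\le\frac1{2\ell}.$$
An episode has at most $\ell$ blocks. So an episode that starts in $P$ is followed by another that starts in $P$ with conditional probability at most $1/2$. On average at most two episodes start in $P$, and at most one other meets it. ∎

### B.4 Conclusion of the proof

Let $Q$ be the sum of $2^{j/2}$ over all blocks played. An episode of length $n$ contains only blocks with $2^j\le n$, so it contributes at most $3.5\sqrt n$ to $Q$. Moreover, $\sqrt n$ is at most the sum of $\sqrt{n_i}$ over the phases that the episode meets. Lemma 6 gives
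$$\mathbb E\,Q\le11\sum_i\sqrt{n_i}.$$

Each nonempty set $\mathcal B\cap P_i$ is a whole phase, or the first or last piece of its block. Hence
$$\sum_{\mathcal B}\sum_i\sqrt{|\mathcal B\cap P_i|}\le\sum_i\sqrt{n_i}+2Q.$$
Summing Lemma 5 over blocks with the tower rule,
$$\mathbb E[R(\pi_{\rm MSGS},T)]\le\big(644\,\ell+154\,\ell^2\big)\,\theta\sum_i\sqrt{n_i}.$$
The prefactor is $\mathcal O(\rho\kappa d\omega\ell^{15/2})$. The second claim follows from $\sum_i\sqrt{n_i}\le\sqrt{\tilde LT}$. ∎

## C Proof of Corollary 1

For $i<\tilde L$, let $V_i=\sum_{t\in P_i}\|\mu_{t+1}-\mu_t\|_\infty$. An arm that is optimal in round $\tau_i$ has gap at most $2V_i$ throughout $[\tau_i,\tau_{i+1}]$. It is not safe there, so $2V_i|J|>\sqrt{|J|}$ for some $J$ with $|J|\le2n_i$. Thus $n_i^{-1/2}\le\sqrt8\,V_i$. By Hölder's inequality,
$$\sum_{i<\tilde L}\sqrt{n_i}\le\sqrt2\sum_{i<\tilde L}V_i^{1/3}n_i^{2/3}\le\sqrt2\,V_T^{1/3}T^{2/3}.$$
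The last phase adds at most $\sqrt T$. Apply Theorem 2. ∎

## D Proofs of the lower bounds (Theorems 1 and 3)

Rewards are Bernoulli throughout, and $e$ is a fixed unit vector. We bound the regret on a random environment, which implies the same bound for one of its realizations. All three constructions use the following standard argument.

**Lemma 7.** Let $u$ be a random index, and let $f_0$ and $f_u$ map $\mathbb B$ to $[1/4,3/4]$. Suppose that $\max f_u\ge\max f_0+\epsilon$ and that
$$\mathbb E_u\big(f_u(x)-f_0(x)\big)^2\le\frac{\epsilon^2}{16}\wedge\frac1{64n}\qquad\text{for every }x .$$
Then any policy that faces the means $f_u$ for $n$ rounds has $\mathbb E\sum_t(\max f_u-f_u(x_t))\ge n\epsilon/2$.

*Proof.* Let $g_u=1\wedge(|f_u-f_0|/\epsilon)$, so that $\max f_u-f_u\ge\epsilon(1-g_u)$. Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of the interaction under $f_0$ and $f_u$.

Under $\mathbb P_0$, with $u$ drawn independently, $\frac1n\sum_tg_u(x_t)$ has mean at most $1/4$. The chain rule and the bound $\mathrm{kl}(y,y')\le\frac{16}3(y-y')^2$ on $[1/4,3/4]$ give $\mathbb E_u\mathrm{KL}(\mathbb P_0,\mathbb P_u)\le1/12$. By Pinsker's inequality, replacing $\mathbb P_0$ by $\mathbb P_u$ raises that mean by at most $\sqrt{1/24}<1/4$. ∎

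**Proof of Theorem 1.** Define $\psi(s)=\kappa^{-1}\log(1/s)$ on $[\kappa^{-2},1]$, and extend it linearly to $[0,\kappa^{-2}]$ with $\psi(0)=1$. For $\kappa\ge10$, it is strictly decreasing, convex and $\kappa^2$-Lipschitz. It also satisfies $\int_0^1\psi^2\le3/\kappa^2$.

Let $n=\lfloor T/L\rfloor$ and $\epsilon=\kappa/(20\sqrt n)$. For $u$ uniform on $[0,1]$, set
$$f_0=\tfrac12,\qquad f_u(x)=\tfrac12+\epsilon\,\psi(s_x),\qquad s_x=\Big|\frac{1+\langle e,x\rangle}2-u\Big| .$$
Since $T/L\ge\kappa^6$, the function $f_u$ is $1$-Lipschitz with values in $[1/2,3/4]$.

To check (1), let $s_y\le s_x$. At the point $x+\lambda(y-x)$, the value of $s$ is at most $s_x-\lambda(s_x-s_y)$. If $s_x\le\kappa^{-2}$, then $\psi$ is linear on the relevant range and (1) holds. Otherwise, the tangent at $s_x$ shows that $\psi$ gains at least $\frac\lambda\kappa(1-s_y/s_x)$. The chord over $[0,s_x]$ shows that $\psi(s_y)-\psi(s_x)\le1-s_y/s_x$. Together these give (1).

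We have $\mathbb E_u(f_u(x)-f_0(x))^2\le6\epsilon^2/\kappa^2$, so Lemma 7 applies and gives regret at least $\kappa\sqrt n/40$ in $n$ rounds. Split the horizon into $L$ segments of length at least $n$, and draw $u$ independently for each. Then $\tilde L\le L$. Applying the bound to each segment, conditionally on the earlier ones, gives total regret at least $L\kappa\sqrt n/40\ge\kappa\sqrt{LT}/60$. ∎

**Proof of Theorem 3(a).** Take a nonzero, smooth, even, nonnegative function supported in $\frac12\mathbb B$. Let $\phi$ be its convolution with itself, scaled so that $\phi(0)=1$. Then $0\le\phi\le1$, and $\phi$ is supported in $\mathbb B$.

The Fourier transform of $\phi$ is nonnegative and rapidly decreasing. Hence $\phi(y)=\mathbb E\cos\langle\Omega_0,y\rangle$ for a random vector $\Omega_0$ that has a density and satisfies $c_\phi=\mathbb E(1+|\Omega_0|)<\infty$. Let $\Omega$ have the law of $\Omega_0$ reweighted by $(1+|\Omega_0|)/c_\phi$.

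Set $\gamma=\frac{\kappa-1}{\kappa+1}$ and $b=\frac1{32}T^{-1/(d+2)}$, and draw $u$ uniformly from $\frac12\mathbb B$. In each round draw a fresh $\Omega$ and a fresh uniform sign $\varsigma$, and set
$$\mu_t(x)=\frac12+\frac14\Big(\varsigma\,\frac{\langle\Omega,x\rangle}{|\Omega|}+\frac{\gamma b}{1+|\Omega|}\cos\frac{\langle\Omega,x-u\rangle}b\Big).$$
This is a function of the linear form $\varsigma\langle\Omega,x\rangle/|\Omega|$, with derivative in $[\frac{1-\gamma}4,\frac{1+\gamma}4]$. It satisfies Assumption 1, and it satisfies Assumption 2 by Section 2.2.

Given $u$, the observations have the same law as in the stationary problem with mean
$$f_u(x)=\tfrac12+\epsilon\,\phi\big((x-u)/b\big),\qquad\epsilon=\frac{\gamma b}{4c_\phi}.$$
With $f_0=1/2$, we have $\mathbb E_u(f_u(x)-f_0(x))^2\le\epsilon^2(2b)^d$, so Lemma 7 applies with $n=T$. Since $\mu_t$ is independent of $x_t$ given $u$, the expected regret against the fixed arm $u$ is at least $T\epsilon/2$. ∎

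**Proof of Theorem 3(b).** Draw $u$ uniformly from the $(d-1)$-dimensional disc $\{y\perp e:|y|\le1/2\}$, and let $b\le1/2$. For $c\in\{e,-e\}$, let $\mathcal R_c$ be the ray from $c$ through $u$, and set
$$\mu^c(x)=\tfrac12-\tfrac14\min\big\{b|x-c|,\ \operatorname{dist}(x,\mathcal R_c)\big\}.$$
This function satisfies Assumption 1 and attains its maximum $1/2$ at $u$. It is star-concave about $c$, because the minimum is nonnegative and positively homogeneous in $x-c$.

In each round choose $c$ by a fair coin. Given $u$, the observations are those of the stationary problem $f_u=\frac12(\mu^e+\mu^{-e})$, and the expected regrets agree. Let
$$f_0(x)=\tfrac12-\tfrac b8\big(|x-e|+|x+e|\big).$$
Then $\max f_u\ge\max f_0+b/4$ and $|f_u-f_0|\le b/2$.

If $f_u(x)\ne f_0(x)$, then for one of the two values of $c$, the angle between $u-c$ and $x-c$ is less than $\arcsin b$. For fixed $x$, this confines $u$ to two sets of diameter $\mathcal O(b)$. Hence $\mathbb E_u(f_u(x)-f_0(x))^2\le C_d\,b^{d+1}$ for a constant $C_d$.

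Take $b=c'_dT^{-1/(d+1)}$ with $c'_d$ small enough. Since $d\ge2$, Lemma 7 applies with $\epsilon=b/4$ and $n=T$, and the regret is at least $Tb/8$. ∎
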